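# Linear Convergence of $\ell_0$ Alternating Minimization for Robust PCA without a Small Residual or a Spectral Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $\ell_0$-AltMin method for robust principal component analysis alternates hard thresholding with a truncated SVD. Lyu, Liu, Shu, Wang and Zhang proved that it converges linearly under a contraction condition at the limit. They verified the condition when the limit is incoherent, its support is random and sparse, and its residual is small. We remove these assumptions on the limit when the data are an incoherent low-rank matrix plus i.i.d. errors. The signal may have any strength, the rank may be overestimated, and any fixed fraction $\alpha<1$ of the entries may be flagged. The local contraction factor is determined up to $o(1)$. It is at most $\alpha/(\alpha+\kappa)+o(1)$, where $\kappa$ measures the error density at the threshold, even when the earlier contraction condition fails. The result holds on an explicit basin, which we reach by three initializations.

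## 1. Introduction

Robust principal component analysis (RPCA) estimates a low-rank matrix from data in which some entries are grossly wrong. Principal Component Pursuit does so exactly when the remaining entries are noiseless [3, 7]. For nonconvex thresholding methods, the standard guarantees allow an outlier fraction of order at most $1/(\mu r)$, where $r$ is the rank and $\mu$ the coherence [10, 16]. The noisy analyses in [4, 10] assume that the noise is small relative to the least nonzero singular value of the signal, and they bound the estimation error. The leave-one-out analysis of Wang and Wei [15] treats continuous thresholding rules and identifies the jump of hard thresholding as an obstacle.

Lyu, Liu, Shu, Wang and Zhang [9] study the problem
$$
\min_{S,Z}\ \tfrac12\|D-Z-S\|_F^2+\lambda\|S\|_0\quad\text{s.t.}\quad \operatorname{rank}Z\le p. \tag{1.1}
$$
They also bound the amplitude of $S$. Their rate theorem fixes $\lambda$ and assumes that this bound is inactive, so we fix $\lambda$ and omit the bound. Put $\tau=\sqrt{2\lambda}$ and $\psi(u)=u\mathbf 1_{|u|\le\tau}$. Their algorithm is
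$$
S^{(k+1)}=D-Z^{(k)}-\psi(D-Z^{(k)}),\qquad Z^{(k+1)}=\mathcal T_p\bigl(Z^{(k)}+\psi(D-Z^{(k)})\bigr). \tag{1.2}
$$

Their main theorem concerns a non-degenerate accumulation point $\widetilde Z$ with a singular value gap. It gives linear convergence at any rate above a constant $q$, provided $q<1$. If $\widetilde Z$ is incoherent and the limiting support is uniformly random with density $\alpha$, they show that
$$
q\le C\sqrt{\alpha\mu p}+C\|R\|_F/\sigma_p(\widetilde Z), \tag{1.3}
$$
where $R$ is the residual. For noisy data, however, the support and $\widetilde Z$ depend on each other. Moreover, the last term of (1.3) can have order $\sqrt n$.

This paper makes three contributions. First, we weaken the condition $q<1$ and sharpen the rate, for arbitrary data. Second, and mainly, we verify the weaker condition at the actual limit of the algorithm under i.i.d. errors, and we compute the contraction factor. The jump of hard thresholding turns out to create a singular value gap at the limit even when the data have none. Third, we show how to enter the basin in which this result holds.

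Several ingredients are due to others. Exact local rates by linearization appear in [13] for matrix completion with zero residual and in [14] for projected gradient descent. Our first result adapts that method. The constant $b$ below is the classical slope of the Huber-skip estimator; see [8]. Linearizing a single entrywise transform of a spiked matrix is the idea of [6, 11], and we leave out rows as in [1, 4]. The new step is an energy barrier that controls the discontinuous iteration for all time, without a spectral gap.

Section 2 states the results, Section 3 gives the supporting estimates, and Section 4 concludes. Appendix A contains the proofs.

**Notation.** The operator norm is $\|\cdot\|$, and $\|\cdot\|_\infty$ is the largest absolute entry. Scalar functions act entrywise. The symbol $\mathcal T_p$ denotes any best approximation of rank at most $p$, and $P_\Omega$ keeps the entries in $\Omega$. For a set $I$ of rows, $M_I$ is $M$ with the other rows set to zero. A sequence converges *with rate at most* $\varrho$ if the limit superior of the $k$th root of its error is at most $\varrho$. "With high probability" means with probability tending to one as $n\to\infty$.

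## 2. Main results

### 2.1. A sharper local criterion

Let $\widetilde Z=U\Sigma V^{\mathrm T}$ be an accumulation point of (1.2) of rank $p$. Let $T$ be the tangent space of the rank-$p$ manifold at $\widetilde Z$. Call $\Omega$ a *limiting support* if $\operatorname{supp}S^{(k+1)}=\Omega$ along a subsequence on which $Z^{(k)}\to\widetilde Z$. Call $\widetilde Z$ *non-degenerate* if no entry of $D-\widetilde Z$ equals $\pm\tau$. In that case the limiting support is unique.

For each limiting support define
$$
R=P_{\Omega^c}(D-\widetilde Z),\qquad \eta=\frac{\|R\|}{\sigma_p(\widetilde Z)},\qquad \mathcal C=P_TP_\Omega|_T,\qquad \gamma=\|\mathcal C\|,
$$
$$
\mathcal H(H)=H-RH^{\mathrm T}U\Sigma^{-1}V^{\mathrm T}-U\Sigma^{-1}V^{\mathrm T}H^{\mathrm T}R\qquad(H\in T).
$$
We show below that $\mathcal H$ is self-adjoint on $T$ with least eigenvalue $1-\eta$. When $\eta<1$, let $\varrho$ be the spectral radius of $\mathcal H^{-1}\mathcal C$, which is the derivative of the iteration with support $\Omega$. The constant of [9] is $q=\|\mathcal H^{-1}P_TP_\Omega\|$.

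**Theorem 2.1 (Local linear convergence).** For arbitrary $D$, the following hold.

1. If $\eta<1$, then $\varrho\le\min\{q\sqrt\gamma,\ \gamma/(1-\eta)\}$.
2. If $\gamma+\eta<1$ for every limiting support, then $Z^{(k)}\to\widetilde Z$ with rate at most $\max_\Omega\gamma/(1-\eta)$. Non-degeneracy is not required.
3. If $\widetilde Z$ is non-degenerate, $\eta<1$ and $\varrho<1$, then $(S^{(k)},Z^{(k)})$ converges with rate at most $\varrho$ to a strict local minimizer of (1.1).

The gap condition of [9] says that $\eta<1$, and always $\gamma\le1$. Parts 1 and 3 therefore contain the rate theorem of [9].

### 2.2. Linear convergence at every signal strength

Fix $K\ge1$, the threshold $\tau$, and the law of a random variable $w$. Consider
$$
D=Z^*+W\in\mathbb R^{m\times n},\qquad K^{-1}\le m/n\le K,
$$
under the following assumptions.

**(A1)** The matrix $Z^*=U^*\Sigma^*V^{*\mathrm T}$ is deterministic and has rank $r$, with $0\le r\le p$. Every row of $U^*$ and $V^*$ has squared norm at most $\mu p/n$, where $\mu\ge1$.

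**(A2)** The entries of $W$ are independent copies of $w$. Near $\pm\tau$, the law of $w$ has a Lipschitz density $g$. Moreover, $\mathbb E\psi(w)=0$, and the constants
$$
\alpha=\mathbb P(|w|>\tau),\qquad \kappa=\tau\bigl(g(\tau)+g(-\tau)\bigr),\qquad b=1-\alpha-\kappa
$$
satisfy $\kappa>0$ and $b>0$.

The variable $w$ represents both noise and outliers. It may have an atom at zero and arbitrary tails. The singular values of $Z^*$ are unrestricted. Define
$$
N=\psi(W)/b,\qquad Y=Z^*+N,\qquad \vartheta=\frac{\sigma_{p+1}(Y)}{\sigma_p(Y)},\qquad L=\mu p\log n,
$$
$$
Q(Z)=\|Y-Z\|_F^2-\|Y-\mathcal T_pY\|_F^2,\qquad \mathcal B(\ell)=\{Z:\operatorname{rank}Z\le p,\ Q(Z)\le\ell^2n\}.
$$

**Theorem 2.2 (Main theorem).** There are $C_0,c>0$, depending only on $K$, $\tau$ and the law of $w$, with the following property. Assume (A1), (A2) and $\mu p\le n^c$, and put $\ell_*=L^{-2C_0}$. With high probability, every run of (1.2) that visits $\mathcal B(\ell_*)$ satisfies the following.

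1. The sequence $Z^{(k)}$ converges to a matrix $\widetilde Z$ of rank $p$, with rate at most
$$
\frac{\alpha}{1-b\vartheta}+o(1)\ \le\ \frac{\alpha}{\alpha+\kappa}+o(1).
$$
Also $\|\widetilde Z-Z^*\|\le(2+o(1))\|N\|=O(\sqrt n)$.
2. For every limiting support,
$$
\eta=b\vartheta+o(1),\qquad \varrho=\frac{\alpha}{1-b\vartheta}+o(1),\qquad q=\frac{\sqrt\alpha}{1-b\vartheta}+o(1).
$$
If $p>r$, then $\vartheta=1-o(1)$ and $\|R\|_F/\sigma_p(\widetilde Z)$ has order $\sqrt n$.
3. If $w$ has no atoms, then $\widetilde Z$ is non-degenerate. The sequence $S^{(k)}$ obeys the same rate bound, and the limit is a strict local minimizer of (1.1).

**Remark 2.3 (Comparison with the condition $q<1$).** Let $p>r$. For the Laplace density $e^{-|w|}/2$, we have $\alpha=e^{-\tau}$ and $\kappa=\tau e^{-\tau}$. Thus
$$
\varrho\to\frac1{1+\tau},\qquad q\to\frac{e^{\tau/2}}{1+\tau}.
$$
The contraction factor can therefore be arbitrarily small while $q$ is arbitrarily large. For standard Cauchy errors and $\tau=1$, we have $\alpha=1/2$ and $\varrho\to\pi/(\pi+2)$.

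### 2.3. Initialization

**Theorem 2.4 (Entering the basin).** Under the assumptions of Theorem 2.2, the run visits $\mathcal B(\ell_*)$ with high probability in each of the following cases.

**(a) Any signal and any $p\ge r$.** The variable $w$ is centered and sub-Gaussian. With $\widehat Z=\mathcal T_pD$ and $\widehat R=D-\widehat Z$, the start is
$$
Z^{(0)}=\mathcal T_p\bigl(\widehat Z+\psi(\widehat R)/\widehat b\bigr),\qquad
\widehat b=\frac{\sqrt n}{2mn}\sum_{i,j}\bigl[\psi(\widehat R_{ij}+n^{-1/2})-\psi(\widehat R_{ij}-n^{-1/2})\bigr].
$$

**(b) Arbitrary tails.** The start is $Z^{(0)}=0$, with $\|Z^*\|\le L^K\sqrt n$ and $\mu p\le\exp((\log n)^{1/3})$.

**(c) The start used in [9].** The start is $Z^{(0)}=\mathcal T_pD$. The variable $w$ is centered and sub-Gaussian, $\sigma_p(Z^*)\ge n^{0.51}$, and $\mu p\le\exp((\log n)^{1/3})$.

## 3. Convergence analysis

We write $a\lesssim a'$ if $a\le L^Ca'$ for all large $n$. Only finitely many exponents $C$ occur. None depends on $C_0$, $c$, $\ell$ or the iteration count. We take $C_0$ much larger than all of them, and then take $c$ so small that $L^{C_0}\le n^{10^{-5}}$.

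A *scale* is a power of two $\ell\in[n^{-1/100},L^{-C_0}]$. Other values are rounded to scales without comment. Each lemma below holds with high probability, simultaneously for all scales and all matrices in its statement. Each also holds with rows and columns exchanged.

### 3.1. Delocalization of near-minimizers

A vector $x$ with entries at least one is *$\ell$-flat* if some set $I$ with $|I|\le\ell^2n$ satisfies
$$
\max_{i\notin I}x_i\lesssim1,\qquad \|x_I\|\lesssim\ell\sqrt n.
$$
A matrix $\Gamma$ of rank at most $3p$ is *$\ell$-flat with envelope $(x,y)$* if $x,y$ are $\ell$-flat and $|\Gamma_{ij}|\lesssim x_iy_j/\sqrt n$.

**Lemma 3.1.** Let $Z=U\Sigma V^{\mathrm T}\in\mathcal B(\ell)$ and $\Delta=Z-Z^*$.

1. We have $\|\Delta\|_F\lesssim\sqrt n$ and $\sigma_p(Y)\ge c'\sqrt n$ for a constant $c'>0$. Moreover,
$$
|\sigma_p(Z)-\sigma_p(Y)|\le\ell\sqrt n,\qquad 0\le\|Y-Z\|-\sigma_{p+1}(Y)\le\ell\sqrt n.
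$$
2. If $|I|\le\ell^2n$, then $\|N_IV\|_F+\|\Delta_I\|_F\lesssim\ell\sqrt n$.
3. The matrix $\Delta$ is $\ell$-flat with envelope $x_i=1+\|\Delta_{i\cdot}\|$, $y_j=1+\|\Delta_{\cdot j}\|$, and
$$
\|U_{i\cdot}\|\lesssim x_i/\sqrt n,\qquad \|V_{j\cdot}\|\lesssim y_j/\sqrt n. \tag{3.1}
$$
4. Let $|I|\le n^{3/5}$ and $d=\lceil\ell^{6/5}n\rceil$. Let $\mathcal V_I$ be spanned by the top $d$ right singular vectors of $Y-N_I$. Then $\|V-P_{\mathcal V_I}V\|_F\lesssim\ell^{3/5}$.

The lemma remains true if the entries of $N$ are i.i.d. with any fixed centered sub-Gaussian law of positive variance.

The space $\mathcal V_I$ is independent of the rows of $W$ indexed by $I$.

### 3.2. Uniform linearization

Let $\phi(u)=\frac12\min\{u^2,\tau^2\}$. Minimizing (1.1) over $S$ gives $F(Z)=\sum_{i,j}\phi(D_{ij}-Z_{ij})$. Define
$$
\chi(w,u)=\phi(w-u)-\phi(w)+\psi(w)u-\tfrac b2u^2,
$$
$$
\mathcal E(\Gamma)=\sum_{i,j}\chi(W_{ij},\Gamma_{ij}),\qquad E(\Gamma)=\psi(W-\Gamma)-\psi(W)+b\Gamma.
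$$
Then, with a constant independent of $Z$,
$$
F(Z)=\text{const}+\tfrac b2Q(Z)+\mathcal E(Z-Z^*),\qquad \psi(D-Z)=b(Y-Z)+E(Z-Z^*). \tag{3.2}
$$

**Lemma 3.2.** If $\Gamma$ is $\ell$-flat with envelope $(x,y)$, then $\|E(\Gamma)\|\lesssim\sqrt{\ell n}$. If $T$ is the tangent space at a rank-$p$ matrix whose singular vectors satisfy (3.1), then $\|P_TE(\Gamma)\|_F\lesssim\ell\sqrt n$.

**Lemma 3.3.** Let $Z\in\mathcal B(\ell)$ have tangent space $T$. Then
$$
|\mathcal E(Z-Z^*)|\lesssim\ell^{2.1}n.
$$
For every $\Omega$ with $\{|D-Z|>\tau\}\subseteq\Omega\subseteq\{|D-Z|\ge\tau\}$,
$$
\|P_TP_\Omega P_T-\alpha P_T\|\lesssim\ell^{3/5}.
$$

Since $2.1>2$, the function $F$ has a barrier around $\mathcal B(\ell_*)$. The next lemma prevents an iteration from jumping over it.

**Lemma 3.4.** Let $X\in\mathcal B(\ell)$ and $a\in[b,1]$. Assume $a=1$ or $\|Z^*\|\le L^K\sqrt n$. Then one step of (1.2) maps $aX$ to $a^+X^+$, where $a^+=(1-b)a+b$ and $Q(X^+)\lesssim\ell^2n$.

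## 4. Conclusion

Under i.i.d. errors, $\ell_0$-AltMin converges linearly without a small residual, a strong signal or a correctly specified rank. Its contraction factor is $\alpha/(1-b\vartheta)+o(1)$, which stays away from one as the dimension grows.

As in [9], the rate is asymptotic: we do not bound the iteration at which the linear phase begins. We also do not treat continuation in $\lambda$. For strong signals with errors that are not sub-Gaussian, Theorem 2.2 applies, but we do not supply an initialization.

## Appendix A. Proofs

### A.1. Proof of Theorem 2.1

We first record a standard bound. If $Z$ has rank $p$ and tangent space $T$, and $\operatorname{rank}(Z+H)\le p$, then
$$
\|H-P_TH\|_F\le2\|H\|_F^2/\sigma_p(Z). \tag{A.1}
$$
This is trivial if $\|H\|_F\ge\sigma_p(Z)/2$. Otherwise, in the singular bases of $Z$, the rank condition gives $H_{22}=H_{21}(\Sigma+H_{11})^{-1}H_{12}$, and (A.1) follows.

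Put $A_k=Z^{(k)}+\psi(D-Z^{(k)})$. Exact block minimization gives
$$
F(Z^{(k)})-F(Z^{(k+1)})\ge\tfrac12\bigl(\|A_k-Z^{(k)}\|_F^2-\|A_k-\mathcal T_pA_k\|_F^2\bigr)\ge0. \tag{A.2}
$$
The left side tends to zero. Along the subsequence defining $\Omega$, we have $A_k\to\widetilde Z+R$. Hence $\widetilde Z$ is a best rank-$p$ approximation of $\widetilde Z+R$, so $U^{\mathrm T}R=0$ and $RV=0$.

Write $H\in T$ as $UMV^{\mathrm T}+BV^{\mathrm T}+UA^{\mathrm T}$ with $U^{\mathrm T}B=0$ and $V^{\mathrm T}A=0$. In these coordinates $\mathcal H$ is self-adjoint, and
$$
\langle\mathcal HH,H\rangle=\|H\|_F^2-2\operatorname{tr}(\Sigma^{-1}B^{\mathrm T}RA)\ge(1-\eta)\|H\|_F^2.
$$
Equality holds when $M=0$ and the only nonzero columns of $B,A$ are their last ones, equal to a top singular pair of $R$.

If $\eta<1$, then $\mathcal T_p$ is smooth near $\widetilde Z+R$, and its derivative there is $\mathcal H^{-1}P_T$ [5; 9, Appendix A]. By (A.1), the map $\Phi_\Omega(Z)=\mathcal T_p(P_{\Omega^c}D+P_\Omega Z)$ satisfies
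$$
\Phi_\Omega(Z)-\widetilde Z=\mathcal H^{-1}\mathcal C\,P_T(Z-\widetilde Z)+O(\|Z-\widetilde Z\|_F^2) \tag{A.3}
$$
for nearby $Z$ of rank $p$. Part 1 follows from $\|P_\Omega|_T\|=\sqrt\gamma$ and $\|\mathcal H^{-1}\|=1/(1-\eta)$.

There are finitely many supports. Hence every sufficiently late iterate sufficiently near $\widetilde Z$ uses a limiting support. Under the hypothesis of part 2, (A.3) shows that each corresponding map contracts the distance to $\widetilde Z$ by a factor arbitrarily close to at most $\gamma/(1-\eta)$. The sequence visits every neighborhood of $\widetilde Z$ arbitrarily late, so it is trapped and converges at the stated rate.

For part 3, use the norm with square $\langle\mathcal HP_TH,P_TH\rangle+\|H-P_TH\|_F^2$. In this norm $\mathcal H^{-1}\mathcal CP_T$ is self-adjoint and has norm $\varrho$, so the same argument applies. Eventually $S^{(k+1)}=P_\Omega(D-Z^{(k)})$, which gives the rate for $S^{(k)}$.

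Near $\widetilde Z$, we have $F(Z)=\frac12\|P_{\Omega^c}(D-Z)\|_F^2+\lambda|\Omega|$. Its Riemannian gradient vanishes at $\widetilde Z$, and its Riemannian Hessian is $\mathcal H-\mathcal C$. This is positive definite exactly when $\varrho<1$. Finally, non-degeneracy makes the optimal $S$ at $\widetilde Z$ unique. ∎

### A.2. Probabilistic tools

The concentration inequalities used here can be found in [12].

**Singular values.** Let $X\in\mathbb R^{m\times n}$ be such that $\sqrt nX$ has i.i.d. centered sub-Gaussian entries of variance one. Put $s_+=1+\sqrt{m/n}$. Let $\nu$ be the Marchenko–Pastur law associated with $X^{\mathrm T}X$, and let $\nu_j$ be its upper $j/n$ quantile.

Eigenvalue rigidity [2, Theorem 2.10] gives, for each fixed $\epsilon>0$ and with high probability,
$$
|\sigma_j(X)^2-\nu_j|\le n^{-3/5}\qquad\text{for all }j\le(1-\epsilon)\min(m,n).
$$
The law $\nu$ has a square-root edge at $s_+^2$, and $\int s_+(s_+^2-u)^{-1}d\nu(u)=1$. Consequently, for constants $c_1,C>0$,
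$$
c_1(j/n)^{2/3}-n^{-1/2}\le s_+-\sigma_j(X)\le C(j/n)^{2/3}+n^{-1/2}\qquad\bigl(j\le\tfrac12\min(m,n)\bigr), \tag{A.4}
$$
$$
\frac1n\sum_{j=1}^n\frac{x}{x^2-\sigma_j(X)^2}\le s_+-c_1\qquad(x\ge s_++n^{-1/50}). \tag{A.5}
$$
Here missing singular values are zero. For (A.5), comparison with the quantiles bounds the left side by $1+C\epsilon+o(1)$, while $s_+\ge1+K^{-1/2}$.

**Quadratic forms.** Let $X'$ consist of $s$ rows of $X$, and let $G$ be a complex symmetric matrix independent of them. The Hanson–Wright inequality and a net of the unit sphere in $\mathbb R^s$ give
$$
\Bigl\|X'GX'^{\mathrm T}-\frac{\operatorname{tr}G}{n}\mathrm{Id}\Bigr\|\le\frac Cn\bigl(\|G\|_F\sqrt{s\log n}+\|G\|s\log n\bigr), \tag{A.6}
$$
with failure probability at most $n^{-20s}$.

**Entries near the threshold.** Let $\iota_t(w)=\mathbf 1_{||w|-\tau|\le t}$ and $\Pi_t=\iota_t(W)$. By (A2), $\mathbb E\iota_t(w)\le Ct$. The scalar and matrix Bernstein inequalities show that, for all dyadic $t\in[n^{-1/2},1]$,
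$$
\|\Pi_t-\mathbb E\Pi_t\|\lesssim\sqrt{nt},\qquad\text{all row and column sums of }\Pi_t\text{ are}\lesssim nt. \tag{A.7}
$$
Suppose dyadic numbers $t_i\ge n^{-1/2}$, $i\in I$, satisfy $\sum_it_i^2\lesssim\ell^2$. Grouping rows with equal $t_i$ gives
$$
M_{ij}:=t_i+(\Pi_{t_i})_{ij},\qquad \|M\|\lesssim\sqrt{\ell n},\qquad \sum_jM_{ij}\lesssim nt_i. \tag{A.8}
$$

**Uniform bounds on $\mathcal E$.** Put $e(w,u)=\psi(w-u)-\psi(w)+bu$, so that $\chi(w,u)=-\int_0^ue(w,v)\,dv$. Near zero,
$$
\frac{d}{du}\mathbb E\psi(w-u)=\tau g(u+\tau)+\tau g(u-\tau)-\mathbb P(|w-u|\le\tau)=-b+O(|u|).
$$
It follows that, for all $u$,
$$
|e(w,u)|\le C\bigl(|u|+\iota_{|u|}(w)\bigr),\qquad |\mathbb E\chi(w,u)|\le C\min\{|u|^3,u^2\}. \tag{A.9}
$$
Also $|\chi+bu^2/2|\le2\tau|u|$, and $\mathbb E\chi^2\le C|u|^3$ for $|u|\le1$. On $\{\|\Gamma\|_F\le n\}$, the function $\mathcal E$ is $Cn$-Lipschitz.

Consider a fixed family in this ball with an $n^{-3}$-net of log-cardinality $\lesssim h$, where $h\ge1$. Suppose its members satisfy $\|\Gamma\|_\infty\le t\le1$ and $\sum|\Gamma_{ij}|^3\le v$. Bernstein's inequality gives
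$$
\sup|\mathcal E(\Gamma)|\lesssim v+\sqrt{hv}+ht+1, \tag{A.10}
$$
with failure probability at most $e^{-h}$.

Matrices of rank at most $4p$ with $\|\Gamma\|_F\lesssim\sqrt n$ have such a net with $h=n$. Those with at most $k$ nonzero rows and $k$ nonzero columns have one with $h=k$. Applying (A.10) and Hoeffding's inequality, respectively, we get uniformly over these matrices
$$
|\mathcal E(\Gamma)|\lesssim n^{7/8}\qquad\text{if }\|\Gamma\|_\infty\lesssim n^{-1/4}, \tag{A.11}
$$
$$
|\mathcal E(\Gamma)|\lesssim\|\Gamma\|_F^2+\ell\sqrt n\,\|\Gamma\|_F+1\qquad\text{if }k\le\ell^2n. \tag{A.12}
$$

Finally, $\phi(u+v)\le\phi(u)+\psi(u)v+v^2/2$ for all $u,v$. This implies the deterministic inequality
$$
\langle E(\Gamma),H\rangle\le\mathcal E(\Gamma)-\mathcal E(\Gamma+H)+\tfrac12\|H\|_F^2. \tag{A.13}
$$

### A.3. Proof of Lemma 3.1

**Part 1.** Comparison with $Z^*$ gives $\|\Delta\|_F^2\le2\sqrt{2p}\,\|N\|\|\Delta\|_F+\ell^2n$, so $\|\Delta\|_F\lesssim\sqrt n$. The lower bound on $\sigma_p(Y)\ge\sigma_{2p}(N)$ follows from (A.4).

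Take $U,V$ with $p$ columns, allowing zero singular values for the moment. Let $v_1,\dots,v_n$ be the right singular vectors of $Y$, and put $\pi_j=\|V^{\mathrm T}v_j\|^2$. Since $0\le\pi_j\le1$ and $\sum_j\pi_j=p$,
$$
Q(Z)\ge\|Z-YVV^{\mathrm T}\|_F^2+\sum_{j>p}\bigl(\sigma_p(Y)^2-\sigma_j(Y)^2\bigr)\pi_j. \tag{A.14}
$$
In particular, $\sigma_p(Z)\le\sigma_p(Y)+\ell\sqrt n$.

Now delete the last singular triplet of $Z$ and compare with the best rank-$(p-1)$ approximation of $Y$. Using $\|(Y-Z)V\|\le\ell\sqrt n$, we get $\sigma_p(Y)^2\le(\sigma_p(Z)+\ell\sqrt n)^2$. Adding the top singular triplet of $Y-Z$ to $Z$ similarly gives $\|Y-Z\|^2\le\sigma_{p+1}(Y)^2+\ell^2n$. The bound $\|Y-Z\|\ge\sigma_{p+1}(Y)$ is the Eckart–Young–Mirsky theorem.

**Part 2.** Until the last paragraph of this part, rescale $Y,Z^*,N$ by a common factor so that $N$ becomes the matrix $X$ of Section A.2. Put $\delta=\ell^2$. By splitting $I$ into $\lesssim1$ pieces, we may assume $s=|I|\le\delta n/L^{C_1}$, where $C_1$ is a large constant.

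Let $z=x+\mathrm i\delta$. Here $x$ ranges over those points $s_++k\delta$, $k\ge1$, that lie within $s_++1$ of a singular value of $Z^*$, zero included. There are at most $n$ such points. We may therefore apply (A.6) simultaneously for all $I$ and $z$.

Write $A^\sharp=\left(\begin{smallmatrix}0&A\\A^{\mathrm T}&0\end{smallmatrix}\right)$ and
$$
G=(z-Y^\sharp)^{-1},\qquad G'=(z-(Y-X_I)^\sharp)^{-1},\qquad G^0=(z-X^\sharp)^{-1}.
$$
Let $B_1$ have the columns $(e_i,0)$ and $B_2$ the columns $(0,X_{i\cdot})$, for $i\in I$. Then $X_I^\sharp=B_1B_2^{\mathrm T}+B_2B_1^{\mathrm T}$, and $G'$ is independent of $B_2$. With $B=[B_1,B_2]$, we claim that
$$
B^{\mathrm T}G'B=\begin{pmatrix}z^{-1}\mathrm{Id}&0\\0&t\,\mathrm{Id}\end{pmatrix}+o(1)\quad\text{for some }t\text{ with }|t|\le s_+-c_1. \tag{A.15}
$$

By (A.5), the lower right $n\times n$ block of $G^0$ has nuclear norm at most $n(s_+-c_1)$. Its squared Frobenius norm is therefore at most $Cn/\delta$. Let $t$ be its trace divided by $n$. The difference $G'-G^0$ has rank at most $2(s+r)$ and norm at most $2/\delta$. Thus (A.6) gives the lower right block of (A.15).

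For the other blocks, put $A=z-(X-X_I)^\sharp$. Then $AB_1=zB_1$ and $\|A\|\le C|z|$. Moreover,
$$
G'A-\mathrm{Id}=G'Z^{*\sharp},\qquad AG'A-A=Z^{*\sharp}+Z^{*\sharp}G'Z^{*\sharp}.
$$
The left sides have norms at most $C|z|/\delta$ and $C|z|^2/\delta$. Let $P$ project onto the range of $Z^{*\sharp}$. The right sides absorb $P$ on the right, and the second also absorbs it on the left. By (A1), $\|PB_1\|^2\lesssim s/n$. Hence
$$
\|G'B_1-B_1/z\|\lesssim\frac{\sqrt{s/n}}{\delta},\qquad \|B_1^{\mathrm T}G'B_1-\mathrm{Id}/z\|\lesssim\frac{s}{n\delta}.
$$
The matrix $G'B_1-B_1/z$ has rank at most $2r$ and is independent of $B_2$. Apply (A.6) to the projection onto the span of the real and imaginary parts of its columns, restricted to the last $n$ coordinates. Since $B_2^{\mathrm T}B_1=0$, we get $\|B_2^{\mathrm T}G'B_1\|\lesssim s/(n\delta)$. For large $C_1$, this proves (A.15).

With $O=\left(\begin{smallmatrix}0&\mathrm{Id}\\\mathrm{Id}&0\end{smallmatrix}\right)$, the resolvent identity reads
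$$
(\mathrm{Id}-B^{\mathrm T}G'B\,O)\,B^{\mathrm T}GB=B^{\mathrm T}G'B.
$$
Since $|t/z|\le1-c_1/s_+$, the first factor has a bounded inverse. Hence $\|B_2^{\mathrm T}GB_2\|\le C$.

Write $\sigma_j=\sigma_j(Y)$ and $h_j=X_Iv_j$. The lower right block of $G$ is $\frac12\sum_j[(z-\sigma_j)^{-1}+(z+\sigma_j)^{-1}]v_jv_j^{\mathrm T}$. The terms with $z+\sigma_j$ contribute a bounded matrix, so
$$
\Bigl\|\sum_j\frac{h_jh_j^{\mathrm T}}{z-\sigma_j}\Bigr\|\le C.
$$
At most $r$ singular values exceed $s_++\delta$. For each of them, taking imaginary parts at a grid point within $\delta$ gives $\|h_j\|^2\le C\delta$. Taking real parts at $x_0=s_++2\delta$ then gives
$$
\Bigl\|\sum_{\sigma_j\le s_++\delta}\frac{h_jh_j^{\mathrm T}}{x_0-\sigma_j}\Bigr\|\le Cp.
$$
Since $X_IV=\sum_jh_jv_j^{\mathrm T}V$, it follows that
$$
\|X_IV\|_F^2\lesssim\delta+\sum_{\sigma_j\le s_++\delta}(x_0-\sigma_j)\pi_j\lesssim\delta.
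$$
The last step uses (A.14) and $\sigma_p\ge\sigma_{2p}(X)\ge s_+-\delta$.

Undoing the rescaling gives $\|N_IV\|_F\lesssim\ell\sqrt n$. Now write
$$
\Delta=(Z-YVV^{\mathrm T})+NVV^{\mathrm T}-Z^*(\mathrm{Id}-VV^{\mathrm T}).
$$
The last matrix has norm at most $\|\Delta\|$, and its columns lie in the span of $U^*$. Its rows therefore have norm $\lesssim1$. This proves the bound on $\Delta_I$.

**Part 3.** Remove the $\lfloor\ell^2n\rfloor$ largest rows of $\Delta$. By part 2, each remaining row has norm $\lesssim1$. Thus $x$ is flat, and likewise $y$.

Put $P_*=U^*U^{*\mathrm T}$ and $\Theta=(\mathrm{Id}-P_*)\Delta V$. Then
$$
\Delta=P_*\Delta+\Theta V^{\mathrm T},\qquad U=P_*U+\Theta\Sigma^{-1}, \tag{A.16}
$$
with $\|\Theta_{i\cdot}\|\lesssim x_i$ and $|(P_*\Delta)_{ij}|\lesssim y_j/\sqrt n$. These relations and their transposes give (3.1) and the envelope.

For later use, this argument needs only $\sigma_p(Z)\ge c'\sqrt n/2$, $\|\Delta\|_F\lesssim\sqrt n$, and the bound on $\Delta_I$ in part 2 for rows and columns.

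**Part 4.** Let $Q_I$ be the analogue of $Q$ for $Y-N_I$. Let $Z'=\mathcal T_p(Y-N_I)$ have right singular vectors $V'$, and put $\Delta'=Z'-Z^*$. Expanding the squares gives
$$
Q_I(Z)\le Q(Z)+2\langle N_I,\Delta\rangle-2\langle N_I,\Delta'\rangle.
$$
If the columns of a matrix $A$ lie in the span of $U^*$ and $\|A\|_F\lesssim\sqrt n$, then
$$
|\langle N_I,A\rangle|\le\|U^{*\mathrm T}N_I\|_F\|A\|_F\lesssim\sqrt{|I|n}\le n^{4/5}.
$$
This applies to $P_*\Delta$. It also applies to $-Z^*(\mathrm{Id}-V'V'^{\mathrm T})$, which agrees with $\Delta'$ on the rows in $I$ and has Frobenius norm at most $\|\Delta'\|_F\lesssim\sqrt n$. By part 2,
$$
|\langle N_I,\Theta V^{\mathrm T}\rangle|\le\|N_IV\|_F\|\Theta_I\|_F\lesssim\ell^2n.
$$
Therefore $Q_I(Z)\lesssim\ell^2n$.

Interlacing and (A.4) give, for a constant $c''>0$,
$$
\sigma_p(Y-N_I)^2-\sigma_{d+1}(Y-N_I)^2\ge\sigma_{2p+|I|}(N)^2-\sigma_{d+1-p}(N)^2\ge c''\ell^{4/5}n.
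$$
Applying (A.14) to $Y-N_I$ yields $\|V-P_{\mathcal V_I}V\|_F^2\lesssim\ell^{6/5}$. ∎

### A.4. Proof of Lemma 3.2

Let $I,J$ be the exceptional sets of $x,y$. Since $e(w,0)=\chi(w,0)=0$, we may treat the four blocks of $\Gamma$ separately. In each case, $E$ denotes the corresponding block of $E(\Gamma)$.

*The block $I\times J$.* Here $\|\Gamma\|_F\lesssim\ell^2\sqrt n$. For unit vectors $u,v$ supported on $I,J$, take $H=\pm\ell\sqrt n\,uv^{\mathrm T}$ in (A.13). Then (A.12) gives $\|E\|\lesssim\ell\sqrt n$.

*The block $I^c\times J^c$.* Here $\|\Gamma\|_\infty\le t$ for a dyadic $t$ with $n^{-1/2}\le t\lesssim n^{-1/2}$. Split a unit vector as $u=u_0+u_1$, where $u_1$ contains the entries of modulus greater than $n^{-3/8}$. Then $\|u_1\|_1\le n^{3/8}$. Split a unit vector $v$ in the same way. By (A.7) and (A.9),
$$
|u_1^{\mathrm T}Ev|+|u_0^{\mathrm T}Ev_1|\lesssim tn^{7/8}+\sqrt{nt}\lesssim n^{3/8}.
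$$
Taking $H=\pm n^{7/16}u_0v_0^{\mathrm T}$ in (A.13) and using (A.11) gives $|u_0^{\mathrm T}Ev_0|\lesssim n^{7/16}$. Again $\|E\|\lesssim\ell\sqrt n$.

*The block $I\times J^c$.* Choose dyadic $t_i\ge n^{-1/2}$ with $|\Gamma_{ij}|\le t_i\lesssim x_i/\sqrt n$. Then $|E_{ij}|\le CM_{ij}$, so (A.8) gives $\|E\|\lesssim\sqrt{\ell n}$. By (3.1) and the row sums in (A.8),
$$
\|EV\|_F\lesssim\Bigl(n\sum_{i\in I}t_i^2\Bigr)^{1/2}\lesssim\ell\sqrt n,\qquad \|U^{\mathrm T}E\|_F\le\|U_I\|_F\|E\|\lesssim\ell\sqrt n.
$$

The fourth block is symmetric to the third. To finish, use $\|P_TE\|_F\le\|U^{\mathrm T}E\|_F+\|EV\|_F$. ∎

### A.5. Proof of Lemma 3.3

Use the envelope of Lemma 3.1, with exceptional sets $I,J$.

**The objective.** Let $I_1=\{i:x_i>n^{1/4}\}\subseteq I$, and define $J_1\subseteq J$ likewise. Both sets have size at most $n^{3/5}$.

By (A.12), the block $I\times J$ contributes $\lesssim\ell^3n$ to $\mathcal E(\Delta)$. By (A.11), the blocks $I_1^c\times J^c$ and $I^c\times(J\setminus J_1)$ contribute $\lesssim n^{7/8}$. The blocks $I_1\times J^c$ and $I^c\times J_1$ remain. By symmetry, we treat the first.

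On this block choose dyadic $t_i\ge n^{-1/2}$ with $|\Delta_{ij}|\le t_i\lesssim x_i/\sqrt n$. Put $V_0=P_{\mathcal V_{I_1}}V$. Let $\Gamma_{ij}$ be $(\Theta V_0^{\mathrm T})_{ij}$ clipped to $[-t_i,t_i]$ on the block, and zero elsewhere. By (A.16) and $x_i>n^{1/4}$,
$$
|\Delta_{ij}-\Gamma_{ij}|\lesssim x_i\beta_j,\qquad \beta_j=\|(V-V_0)_{j\cdot}\|+n^{-3/4}.
$$
Lemma 3.1(4) gives $\|\beta\|\lesssim\ell^{3/5}$. By (A.8) and (A.9), replacing this block of $\Delta$ by $\Gamma$ changes its contribution by
$$
\lesssim\sum_{i\in I_1}\sum_jx_iM_{ij}\beta_j\lesssim\ell\sqrt n\cdot\sqrt{\ell n}\cdot\ell^{3/5}=\ell^{2.1}n.
$$

Now fix a candidate set $I_1$ and condition on the other rows of $W$. This fixes $\mathcal V_{I_1}$. The matrix $\Gamma$ is determined by $J$, the numbers $t_i$, and $p(|I_1|+d)$ polynomially bounded real parameters. Its Lipschitz constant in those parameters is polynomial in $n$. All possible matrices of this form therefore have an $n^{-3}$-net of log-cardinality $\lesssim d$.

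Apply (A.10) with $h=d$, $t\lesssim\ell$ and $v\lesssim\ell^3n$. It gives
$$
|\mathcal E(\Gamma)|\lesssim\ell^3n+\sqrt{d\ell^3n}+d\ell\lesssim\ell^{2.1}n.
$$
The failure probability $e^{-d}$ permits a union bound over all sets $I_1$ of size at most $n^{3/5}$.

**The support.** Let $G_{ij}=\mathbf 1_\Omega(i,j)-\alpha$ and $G^0_{ij}=\mathbf 1_{|W_{ij}|>\tau}-\alpha$. These differ only where $\iota_{|\Delta_{ij}|}(W_{ij})=1$. We first show that, for every $i$ and every unit vector $v$ in the span of $V$,
$$
\Bigl|\sum_jG_{ij}v_j^2\Bigr|\lesssim\ell^{3/5}. \tag{A.17}
$$

For $j\notin J$, we have $|\Delta_{ij}|\lesssim\ell$ and $|v_j|\le L^C/\sqrt n$. Also $\|v_J\|\lesssim\ell$. By (A.7), replacing $G$ by $G^0$ changes the sum by $\lesssim\ell$.

Let $\bar v$ be $P_{\mathcal V_{\{i\}}}v$ clipped at $\pm L^C/\sqrt n$. Then $\|v-\bar v\|\lesssim\ell^{3/5}$ and $\sum_j\bar v_j^4\lesssim1/n$. Condition on the rows other than $i$, and apply Hoeffding's inequality on a $1/n$-net of the unit ball of $\mathcal V_{\{i\}}$. This gives $|\sum_jG^0_{ij}\bar v_j^2|\lesssim\sqrt{d/n}$ uniformly, with failure probability at most $e^{-d}$. This proves (A.17).

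Write a unit $H\in T$ as $UA^{\mathrm T}+BV^{\mathrm T}$ with $U^{\mathrm T}B=0$. Then
$$
\|P_\Omega H\|_F^2-\alpha=\sum_{i,j}G_{ij}H_{ij}^2.
$$
The two square terms are controlled by (A.17) and its transpose. By Cauchy–Schwarz, the rows in $I$ and the columns in $J$ contribute $\lesssim\|U_I\|_F+\|V_J\|_F\lesssim\ell$ to the cross term.

The rest of the cross term is a sum of $p^2$ bilinear forms in the block of $G$ on $I^c\times J^c$. The vectors in these forms have entries $U_{ik}B_{il}$ and $A_{jk}V_{jl}$, so their norms are $\lesssim n^{-1/2}$. The block has norm at most $\|G^0\|+\|\Pi_t\|$ for some $t\lesssim n^{-1/2}$, which is $\lesssim\sqrt n$. This part therefore contributes $\lesssim n^{-1/2}$. ∎

### A.6. Proof of Lemma 3.4

The matrix $\Gamma=aX-Z^*$ has the same envelope as $X-Z^*$. Indeed, if $a\ne1$, then $\|Z^*\|_\infty\lesssim n^{-1/2}$. By (3.2),
$$
a^+X^+=\mathcal T_p\bigl((1-b)aX+bY+E(\Gamma)\bigr).
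$$
Put $H=X^+-X$. Comparison with the competitor $a^+X$ gives
$$
(1-b)a\|H\|_F^2+bQ(X^+)\le bQ(X)+2\langle E(\Gamma),H\rangle.
$$
Split $H$ into its tangent and normal parts at $X$. The normal part has rank at most $p$. Lemma 3.2 and (A.1) therefore give
$$
|\langle E(\Gamma),H\rangle|\lesssim\ell\sqrt n\,\|H\|_F+\sqrt\ell\,\|H\|_F^2.
$$
Since $(1-b)a\ge b(1-b)>0$ and $\ell\le L^{-C_0}$, the left side absorbs the quadratic term. Young's inequality handles the linear term. ∎

### A.7. Proof of Theorem 2.2

Suppose $Z^{(k_0)}\in\mathcal B(\ell_*)$. We show by induction that all later iterates lie in $\mathcal B(2\ell_*)$. If $Z^{(k)}$ does, then Lemma 3.4 places $Z^{(k+1)}$ in $\mathcal B(\ell)$ for a scale with $\ell_*\le\ell\lesssim\ell_*$. By (A.2), $F(Z^{(k+1)})\le F(Z^{(k_0)})$. Hence (3.2) and Lemma 3.3 give
$$
Q(Z^{(k+1)})\le Q(Z^{(k_0)})+L^C\ell_*^{2.1}n\le2\ell_*^2n.
$$

The set $\mathcal B(2\ell_*)$ is compact, so the run has an accumulation point $\widetilde Z$ in it. On this set, Lemmas 3.1 and 3.2 and (3.2) give
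$$
\|\psi(D-Z)-b(Y-Z)\|=o(\sqrt n),
$$
$$
\|Y-Z\|=\sigma_{p+1}(Y)+o(\sqrt n),\qquad \sigma_p(Z)=\sigma_p(Y)+o(\sqrt n).
$$
For a limiting support, $R$ is a subsequential limit of $\psi(D-Z^{(k)})$. Thus $\eta=b\vartheta+o(1)$. Lemma 3.3 gives $\mathcal C=\alpha\,\mathrm{Id}+o(1)$. In particular,
$$
\gamma+\eta\le\alpha+b+o(1)=1-\kappa+o(1).
$$
Theorem 2.1(2) now gives convergence and the rate. The error bound follows from $\|\widetilde Z-Z^*\|\le\|Y-\widetilde Z\|+\|N\|$ and $\sigma_{p+1}(Y)\le\|N\|$.

For part 2, use $\lambda_{\min}(\mathcal H)=1-\eta$ and the identities
$$
\varrho=\max_{H\ne0}\frac{\langle\mathcal CH,H\rangle}{\langle\mathcal HH,H\rangle},\qquad q^2=\|\mathcal H^{-1}\mathcal C\mathcal H^{-1}\|.
$$
If $p>r$, then $\sigma_{2p+1}(N)\le\sigma_{p+1}(Y)\le\sigma_p(Y)\le\|N\|$. By (A.4), $\vartheta=1-o(1)$ and $\sigma_p(\widetilde Z)$ has order $\sqrt n$. Also $\|R-bN\|_F=o(n)$, so $\|R\|_F$ has order $n$.

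For part 3, suppose $|D_{ij}-\widetilde Z_{ij}|=\tau$. Take a limiting support $\Omega$, and put $\Omega'=\Omega\cup\{(i,j)\}$ and $\theta=R_{ij}\in\{0,\pm\tau\}$. The function
$$
Z\mapsto\tfrac12\|P_{\Omega'^c}(D-Z)\|_F^2-\theta Z_{ij}
$$
has Euclidean gradient $-R$ at $\widetilde Z$. Hence $\widetilde Z$ is a critical point on the rank-$p$ manifold, with Hessian $\mathcal H-P_TP_{\Omega'}|_T$. By Lemma 3.3, this Hessian is positive definite.

For fixed $(i,j,\Omega',\theta)$, the function does not involve $D_{ij}$. Its critical points with invertible Hessian are isolated, and hence countable. Given the other entries, $D_{ij}$ must therefore lie in a countable set. This has probability zero when $w$ has no atoms. A finite union bound proves non-degeneracy, and Theorem 2.1(3) completes the proof. ∎

### A.8. Proof of Theorem 2.4

We use two elementary facts. For matrices $Z,Z'$ of rank at most $p$ within distance $\lesssim\sqrt n$ of $Z^*$, and for $\|G\|\lesssim\sqrt n$,
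$$
|Q(Z)-Q(Z')|\lesssim\sqrt n\,\|Z-Z'\|_F,\qquad Q(\mathcal T_p(Y+G))\lesssim\sqrt n\,\|G\|. \tag{A.18}
$$
The first follows by expanding the squares. For the second, optimality gives $Q(\mathcal T_p(Y+G))\le2\langle G,\mathcal T_p(Y+G)-\mathcal T_pY\rangle$, and both truncations lie within $\lesssim\sqrt n$ of $Z^*$.

**Case (a).** Apply Lemma 3.1 with $(D,W)$ in place of $(Y,N)$. It shows that $\Gamma=\widehat Z-Z^*$ is $n^{-1/100}$-flat. So are the matrices $\Gamma\pm n^{-1/2}\mathbf 1\mathbf 1^{\mathrm T}$.

Lemma 3.2 bounds the norms of all three matrices $E$ by $\lesssim n^{1/2-1/200}$. Substituting into the definition of $\widehat b$ gives $|\widehat b-b|\lesssim n^{-1/200}$. By (3.2), $Z^{(0)}=\mathcal T_p(Y+G)$ with $\|G\|\lesssim n^{1/2-1/200}$. Thus (A.18) gives $Z^{(0)}\in\mathcal B(\ell_*)$.

For the other two cases, choose $k_0=O(\log L)$ with $(1-b)^{k_0}\le\ell_*^3$. Put $\ell_k=L^{Ck}n^{-1/500}$, with $C$ sufficiently large. Since $\log L=O((\log n)^{1/3})$, we have $\ell_k=n^{-1/500+o(1)}\le\ell_*^3$ for all $k\le k_0$.

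**Case (b).** For $k\ge1$, write $Z^{(k)}=a_kX^{(k)}$ with $a_k=1-(1-b)^k$. The matrix $-Z^*$ is $n^{-1/100}$-flat, and $X^{(1)}=\mathcal T_p(Y+E(-Z^*)/b)$. Lemma 3.2 and (A.18) give $X^{(1)}\in\mathcal B(\ell_1)$.

Lemma 3.4 then gives $X^{(k)}\in\mathcal B(\ell_k)$ for all $k\le k_0$. Since $\|Z^{(k_0)}-X^{(k_0)}\|_F\lesssim\ell_*^3\sqrt n$, (A.18) yields $Z^{(k_0)}\in\mathcal B(\ell_*)$.

**Case (c).** Here $r=p$. Let $T_*$ be the tangent space at $Z^*$. For $\|G\|\lesssim\sqrt n$,
$$
\|\mathcal T_p(Z^*+G)-Z^*-P_{T_*}G\|_F\lesssim\|G\|^2/\sigma_p(Z^*)\lesssim n^{0.49}. \tag{A.19}
$$
To see this, put $\Delta=\mathcal T_p(Z^*+G)-Z^*$. Then $\|G-\Delta\|\le\|G\|$ and $\|\Delta\|\le2\|G\|$. The singular subspaces of the truncation are within $2\|G\|/\sigma_p(Z^*)$ of those of $Z^*$, and they annihilate $G-\Delta$. This bounds $P_{T_*}(G-\Delta)$, while (A.1) bounds $\Delta-P_{T_*}\Delta$.

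Put $N_k=(1-b)^kW+(1-(1-b)^k)N$ and $\Delta_k=Z^{(k)}-Z^*$. By (A1) and sub-Gaussian concentration, all rows and columns of $P_{T_*}N_k$ have norm $\lesssim1$. We claim that
$$
\|\Delta_k-P_{T_*}N_k\|_F\le\ell_k\sqrt n\qquad(k\le k_0).
$$
For $k=0$, this follows from (A.19). If it holds at $k$, the argument for Lemma 3.1(3) shows that $\Delta_k$ is $\ell_k$-flat. Lemma 3.2 then gives $\|E(\Delta_k)\|\lesssim\sqrt n$ and $\|P_{T_*}E(\Delta_k)\|_F\lesssim\ell_k\sqrt n$. Applying (A.19) with $G=(1-b)\Delta_k+bN+E(\Delta_k)$ proves the claim at $k+1$.

Finally, (A.19) with $G=N$ gives $\|Z^{(k_0)}-\mathcal T_pY\|_F\lesssim\ell_*^3\sqrt n$. By (A.18), $Z^{(k_0)}\in\mathcal B(\ell_*)$. ∎
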